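# Optimizing Rewards under Fairness Constraints with One Linear Program

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the maximization of discounted reward in a Markov Decision Process (MDP) over the policies that visit a given set of states infinitely often with probability 1. Zeitler et al. (2024) prove that an $\epsilon$-optimal policy of this kind can be found in polynomial time, or its absence detected. We give a short proof of their theorem. We write the usual flow equations twice, for a flow $x$ that is discounted at every step and a flow $y$ that is discounted only at the target states, and we require $x\le y$. This linear program is feasible exactly when the constraint can be met, and its value is exactly the constrained supremum. The proof needs no winning regions, end components, or theorems on optimal positional policies. It quotes only two standard facts about linear inequalities. We also recover the results of Zeitler et al. on special policies and on reward shaping.

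## 1 Introduction

A discounted reward is almost determined by the first few steps of a run. A fairness requirement, which asks that a set $S$ of states be visited infinitely often, does not depend on those steps at all. An agent that must respect both can collect reward for a long time and attend to $S$ afterwards, provided it has not ruined its chances of reaching $S$ in the meantime. A longer delay may always pay more, so there need not be a best policy.

The main theorem of Zeitler et al. (2024, Theorem 3.3) says that the problem is nevertheless tractable. Given an MDP and $\epsilon>0$, a polynomial time algorithm decides whether some policy satisfies $\Box\Diamond S$ with probability 1. If so, it returns such a policy whose reward is within $\epsilon$ of the supremum.

The simplest earlier proofs known to us, theirs included, have five steps:

1. Compute the states from which the constraint can be met with probability 1.
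2. Find one stationary policy that meets it from all these states.
3. Show that every policy meeting the constraint stays among these states.
4. Solve the unconstrained discounted problem on the restricted MDP.
5. Switch from the policy of step 4 to that of step 2 at a late time.

Our proof dispenses with steps 1–3, and with the graph algorithm and Markov chain analysis behind them. It takes the textbook lemma behind the linear program for step 4 and applies it with two different discounts. The first application gives a profitable policy and the second gives a fair one. The inequality $x\le y$ makes the switch between them legitimate. Some form of step 4 is unavoidable, since the case $S=Q$ of the theorem is the unconstrained problem. What fairness adds is contained in two short lemmas.

The complete proof consists of Lemma 2.2, Lemmas 3.1 and 3.2, and the paragraph after Theorem 3.3. The later results are consequences and are not used in it. Our aim is a simpler argument, and we do not claim a faster algorithm.

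**Related Work** Wen & Topcu (2015) restrict to the almost-sure winning region and switch after a fixed number of steps, in the broader setting of stochastic Rabin games. They also obtain stationary policies by giving small probabilities to suboptimal actions. Hahn et al. (2023, Section 3.1) combine qualitative model checking with linear programs to optimize discounted reward among the policies of maximum Büchi probability. Savas et al. (2021) handle reachability by pruning the MDP and perturbing an optimal policy. We take both the late switch and the small perturbation from this line of work.

Flows, or occupancy measures, are classical (Puterman, 1994, Section 6.9; Altman, 1999), and Lemma 2.2 is not new. The idea of stopping or discounting only at accepting visits comes from Hahn et al. (2019; 2020). Voloshin et al. (2023) call it eventual discounting.

The formulation closest to ours is that of Kalagarla et al. (2020), who already use one occupancy measure for the reward and another for the Büchi condition. They force both measures to come from the same deterministic stationary policy by means of binary variables. The result is a mixed integer program that optimizes over those policies only. To our knowledge, the new point here is that the linear condition $x\le y$ suffices to couple the two measures, and that it gives the exact supremum over all policies.

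## 2 Discounted Rewards and Flows in Markov Decision Processes

**Notation.** Inequalities between vectors are entrywise, and $|z|$ is the sum of the entries of a nonnegative vector $z$. The point mass at $q$ is $\delta_q$. We write $\mathbb E[X;F]$ for the expectation of $X$ times the indicator of the event $F$.

**Markov Decision Process (MDP).** An MDP $M=(Q,A,\Delta,q_0)$ has finite sets $Q$ of states and $A$ of actions, and starts in $q_0$. Each state $q$ has a nonempty set $A(q)$ of enabled actions. Playing $a\in A(q)$ leads to state $p$ with probability $\Delta(q,a)(p)$. Let $E=\{(q,a):a\in A(q)\}$. For $z\in\mathbb R^E$, put $z(q)=\sum_{a\in A(q)}z(q,a)$.

**Policies.** A policy $\sigma$ assigns to each finite run $q_0a_0\cdots q_t$ a distribution on $A(q_t)$. Expectation over the resulting infinite run is written $\mathbb E_\sigma$. The policy is *stationary* if the distribution depends only on $q_t$, and *deterministic* if it is always a point mass. Fix $S\subseteq Q$, and let $N_t$ be the number of indices $i<t$ with $q_i\in S$. The property $\Box\Diamond S$ is the event $N_t\to\infty$. A policy is *fair* if it gives this event probability 1.

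**Discounted Rewards.** Given $r\in\mathbb R^E$ and $\gamma\in(0,1)$, define
$$J(\sigma)=\mathbb E_\sigma\Big[\sum_{t\ge0}\gamma^t r(q_t,a_t)\Big],\qquad V=\sup_{\sigma\text{ fair}}J(\sigma),$$
with $V=-\infty$ when no policy is fair. Let $R=\max\{1,\max_{(q,a)\in E}|r(q,a)|\}$. In statements about running time, all numerical inputs, including $\gamma$ and $\epsilon$, are rationals written in binary.

**Linear Programs.** The following are the two facts that we quote.

**Proposition 2.1** (Schrijver, 1986, Section 12.2 and Chapter 13).

*(a) The image of a polyhedron under a linear map is a polyhedron, and hence is closed.*

*(b) In polynomial time one can decide whether a rational linear program is feasible and, if it is feasible and its objective is bounded, compute an optimal solution.*

**Flows.** A *discount* is a function $d:Q\to(0,1]$. It gives step $t$ of a run the weight $w_t=\prod_{i<t}d(q_i)$. Define a linear map $B_d:\mathbb R^E\to\mathbb R^Q$ by
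$$(B_dz)(p)=z(p)-\sum_{(q,a)\in E}d(q)\,\Delta(q,a)(p)\,z(q,a).$$
A *$d$-flow* is a vector $z\ge0$ with $B_dz=\delta_{q_0}$. The *$n$-step occupancy* of a policy $\sigma$ for the discount $d$ is
$$z_n(q,a)=\sum_{t<n}\mathbb E_\sigma[w_t;\,q_t=q,\ a_t=a].$$
Conditioning on the run up to $a_t$, for each $t<n$, gives
$$\sum_{(q,a)\in E}d(q)\,\Delta(q,a)(p)\,z_n(q,a)=\sum_{t=1}^{n}\mathbb E_\sigma[w_t;\,q_t=p].\tag{1}$$
Subtracting (1) from $z_n(p)$ leaves
$$(B_dz_n)(p)=\delta_{q_0}(p)-\mathbb E_\sigma[w_n;\,q_n=p].\tag{2}$$

In the other direction, a flow $z$ defines a stationary policy $\pi_z$ by $\pi_z(q)(a)=z(q,a)/z(q)$. Where $z(q)=0$, the choice is arbitrary.

**Lemma 2.2.** *Let $z$ be a $d$-flow, and let $z_n$ be the $n$-step occupancy of $\pi_z$ for $d$. Then $z_n\le z$ for all $n$. If $d$ is the constant $\gamma$, then $J(\pi_z)=r\cdot z$.*

*Proof.* We have $z_0=0\le z$. If $z_n\le z$, then stationarity, (1) and the flow equation give
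$$z_{n+1}(p,b)=\pi_z(p)(b)\Big(\delta_{q_0}(p)+\sum_{(q,a)}d(q)\Delta(q,a)(p)z_n(q,a)\Big)\le\pi_z(p)(b)\,z(p)=z(p,b).$$
If $d\equiv\gamma$, summing the flow equations gives $|z|=1/(1-\gamma)=\lim_n|z_n|$. Hence $z_n\to z$, and $J(\pi_z)=\lim_n r\cdot z_n=r\cdot z$. $\square$

## 3 Polynomial Time Approximation Algorithm

We use two discounts. The first is the constant $\gamma$, with weights $\gamma^t$. The second, denoted $\beta$, equals $\gamma$ on $S$ and 1 elsewhere, and has weights $\gamma^{N_t}$. A run satisfies $\Box\Diamond S$ exactly when these latter weights tend to 0. Our linear program is
$$\text{maximize } r\cdot x\quad\text{subject to}\quad B_\gamma x=\delta_{q_0},\qquad B_\beta y=\delta_{q_0},\qquad 0\le x\le y.\tag{LP}$$

We first turn solutions into policies.

**Lemma 3.1.** *Let $(x,y)$ be feasible for (LP). Let $\sigma_k$ follow $\pi_x$ for $k$ steps and $\pi_y$ afterwards. Then $\sigma_k$ is fair, and*
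$$J(\sigma_k)\ge r\cdot x-\frac{2R\gamma^k}{1-\gamma}.$$

*Proof.* Lemma 2.2, applied to $y$, gives $\mathbb E_{\pi_y}\big[\sum_t\gamma^{N_t}\big]\le|y|<\infty$. So $N_t\to\infty$ almost surely, and $\pi_y$ is fair.

Consider a $k$-step run that has positive probability under $\pi_x$. By Lemma 2.2, every pair $(q,a)$ on it has $x(q,a)>0$, and therefore $y(q,a)>0$. The run thus has positive probability under $\pi_y$ too. Since $\pi_y$ is fair, continuing the run with $\pi_y$ satisfies $\Box\Diamond S$ almost surely. Hence $\sigma_k$ is fair.

Finally, $J(\pi_x)=r\cdot x$ by Lemma 2.2. The policies $\sigma_k$ and $\pi_x$ agree for $k$ steps, so their rewards differ by at most $\sum_{t\ge k}2R\gamma^t$. $\square$

Next we turn policies into solutions.

**Lemma 3.2.** *For every fair policy $\sigma$, (LP) has a feasible point with $r\cdot x=J(\sigma)$.*

*Proof.* By Proposition 2.1(a), the set
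$$C=\{(B_\gamma x,\ B_\beta y,\ r\cdot x):0\le x\le y\}$$
is closed. Let $x_n$ and $y_n$ be the $n$-step occupancies of $\sigma$ for $\gamma$ and $\beta$. Since $N_t\le t$, we have $0\le x_n\le y_n$. The remainder terms in (2) are at most $\gamma^n$ and $\mathbb E_\sigma[\gamma^{N_n}]$ respectively. Both tend to 0, the second by fairness and bounded convergence. The points $(B_\gamma x_n,B_\beta y_n,r\cdot x_n)$ of $C$ therefore converge to $(\delta_{q_0},\delta_{q_0},J(\sigma))$, so this point lies in $C$. $\square$

The vectors $y_n$ may be unbounded, since a fair policy can take infinite expected time to reach $S$. The proof needs only their images to converge.

The two lemmas give the theorem of Zeitler et al., together with the exact value $V$.

**Theorem 3.3.** *There is a polynomial time algorithm that takes $M$, $S$, $(r,\gamma)$ and $\epsilon>0$ and does the following. If no policy is fair, it answers "no policy". Otherwise it returns $V$ and a fair policy $\sigma$ with $J(\sigma)\ge V-\epsilon$.*

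*Proof.* The objective of (LP) is bounded, because every $\gamma$-flow has $|x|=1/(1-\gamma)$. Solve (LP) by Proposition 2.1(b). If it is infeasible, then no policy is fair, by Lemma 3.2. Otherwise let $(x,y)$ be optimal. Lemma 3.2 gives $r\cdot x\ge V$, and Lemma 3.1 with $k\to\infty$ gives $r\cdot x\le V$. Return $r\cdot x$ and the policy $\sigma_k$, described by $\pi_x$, $\pi_y$ and the binary integer
$$k=\Big\lceil\frac{2R}{\epsilon(1-\gamma)^2}\Big\rceil.\tag{3}$$
Since $k\gamma^k\le\sum_{t<k}\gamma^t\le1/(1-\gamma)$, Lemma 3.1 shows that $\sigma_k$ is fair and that $J(\sigma_k)\ge V-\epsilon$. $\square$

The choice (3) is made for brevity. Any $k$ with $2R\gamma^k\le\epsilon(1-\gamma)$ works, so for fixed $R$ and $\gamma$ the switching time can be logarithmic in $1/\epsilon$.

**Special Policies.** Zeitler et al. (2024, Theorems 3.1 and 3.2) also show that one can do without randomization, or without memory. The same solution of (LP) gives both conclusions.

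**Corollary 3.4.** *The policy returned in Theorem 3.3 can be required to have either of the following forms:*

*(a) a deterministic finite memory policy, which follows one deterministic stationary policy for $k$ steps, with $k$ as in (3), and another afterwards;*

*(b) a stationary policy.*

*Proof Sketch.* For (a), keep one action of $\pi_x$ at each state that is at least as good as average, and one action of $\pi_y$ that can move closer to $S$. For (b), play $(1-\frac1k)\pi_x+\frac1k\pi_y$. Appendix B.1 contains the full proof. $\square$

Rationality of the data matters only for the running time. The policies in Theorem 3.3 and Corollary 3.4 exist for real data as well, because a feasible linear program with bounded objective attains its optimum, by Proposition 2.1(a).

**ω-regular Properties.** Zeitler et al. state their theorem for $\Box\Diamond S$. They pass to general ω-regular constraints by taking the product of the MDP with a suitable limit deterministic Büchi automaton. That reduction does not depend on how the fairness problem is solved, and (LP) can be applied to the product as it stands.

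## 4 Reward Shaping

Zeitler et al. also reduce the constrained problem to reward maximization on an unfolding of $M$. We keep their unfolding and give a shorter analysis.

For integers $k<o<m$ and $\xi\in(0,1)$, the unfolding has states $(q,i)$ with *level* $i\in\{0,\dots,m+2\}$, and starts in $(q_0,0)$. The first coordinate moves as in $M$. Level $m+2$ is never left. From a level $i\le m+1$ the next level is $\min(i+1,m+1)$, with one exception: if $q\in S$ and $i\ge o$, an independent coin sends the level to $m+2$ with probability $\xi$.

A *$k$-memory policy* is a deterministic stationary policy of the unfolding that treats all levels above $k$ alike. Its actions do not depend on the coins, so it is also a policy of $M$. For a reward function $r'$ on the unfolding, let $J'$ denote the expected $\gamma$-discounted reward.

**Theorem 4.1** (Zeitler et al., 2024, Theorem 4.1). *For every $\epsilon>0$ one can choose $k<o<m$, $\xi$, $r'$ and a threshold $\tau$ so that the following holds for every $\sigma_*$ that maximizes $J'$ among $k$-memory policies. First, $J(\sigma_*)\ge V-\epsilon$. Second, $J'(\sigma_*)\ge\tau$ if and only if $M$ has a fair policy, and in that case $\sigma_*$ is fair.*

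The proof, given in Appendix B.2, uses the fact that the $k$-memory policies form a finite set that does not depend on $m$. Unlike the original proof, it does not supply explicit bounds on $m$ or on the penalty.

## A An optimal solution without an optimal policy

**Example A.1.** This is a variant of Example A.1 of Zeitler et al. (2024). Let $Q=\{q_0,s,u\}$ and $S=\{s\}$. The states $s$ and $u$ each have a single action, a self-loop, with rewards 0 and 2 respectively. At $q_0$ there are three actions:

- `stay` returns to $q_0$ with reward 1;
- `go` leads to $s$ with reward 0;
- `quit` leads to $u$ with reward 2.

A fair policy almost surely never plays `quit` and eventually plays `go`. So $V=1/(1-\gamma)$, and no fair policy attains it.

In (LP), the equation for $y$ at $u$ reads $y(u)=y(u)+y(q_0,\mathtt{quit})$. It forces $y(q_0,\mathtt{quit})=0$, and then $x\le y$ forces $x(q_0,\mathtt{quit})=0$. The losing action is thus excluded without any preprocessing. An optimal solution is
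$$x(q_0,\mathtt{stay})=y(q_0,\mathtt{stay})=y(s)=\frac1{1-\gamma},\qquad y(q_0,\mathtt{go})=1,$$
with all other entries zero. Here $\pi_x$ earns $V$ but is not fair, while $\pi_y$ is fair but earns less than $V$.

## B Proofs of Corollary 3.4 and Theorem 4.1

### B.1 Special Policies

*Proof of Corollary 3.4.* Let $(x,y)$ be optimal for (LP), and choose $\pi_x(q)=\pi_y(q)$ wherever $x(q)=0$. Call an action *allowed* at $q$ if $\pi_y(q)$ gives it positive probability. Since $x\le y$, the policy $\pi_x$ plays only allowed actions. Let $U$ be the set of states reachable from $q_0$ by allowed actions. Since $\pi_y$ is fair, each state of $U$ has a path to $S$ by allowed actions.

Suppose that a stationary policy plays only allowed actions, and reaches $S$ with positive probability from each state of $U$. Then it is fair from each state of $U$. Indeed, it stays in $U$, and there is a $c>0$ such that from each state of $U$ it visits $S$ within $|Q|$ steps with probability at least $c$. The probability of avoiding $S$ from any given time onwards is then at most $(1-c)^j$ for every $j$, and so is zero.

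(a) At each $q\in U\setminus S$, let $g(q)$ be the first action on a shortest path to $S$ by allowed actions. At other states, let $g(q)$ be any allowed action. By induction on the distance to $S$, the policy $g$ reaches $S$ with positive probability from each state of $U$. It is therefore fair from each state of $U$.

Let $v(q)$ be the reward of $\pi_x$ started at $q$. The vector $v$ is the unique solution of the linear system
$$v(q)=\sum_a\pi_x(q)(a)\Big(r(q,a)+\gamma\sum_p\Delta(q,a)(p)\,v(p)\Big).$$
Some action $f(q)$ in the support of $\pi_x(q)$ makes the bracket at least $v(q)$. Iterating this inequality gives $J(f)\ge v(q_0)=V$.

Now follow $f$ for $k$ steps and $g$ afterwards. This policy stays in $U$, so it is fair. Its reward is at least $J(f)-2R\gamma^k/(1-\gamma)\ge V-\epsilon$. Computing $g$ and $f$ takes one breadth-first search and one linear system.

(b) The policy $\pi=(1-\frac1k)\pi_x+\frac1k\pi_y$ gives positive probability to exactly the allowed actions, so it is fair. Implement it by tossing a coin at each step that selects $\pi_y$ with probability $1/k$. Couple its run with a run of $\pi_x$ until the coin first selects $\pi_y$. The pairs $(q_t,a_t)$ of the two runs differ with probability at most $(t+1)/k$. Therefore
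$$J(\pi)\ge V-\frac{2R}{k}\sum_{t\ge0}(t+1)\gamma^t=V-\frac{2R}{k(1-\gamma)^2}\ge V-\epsilon.\qquad\square$$

### B.2 Reward Shaping

*Proof of Theorem 4.1.* Take $k$ from (3) with $\epsilon/2$ in place of $\epsilon$, and set $o=k+1$ and $\xi=1/2$. Viewed in $M$, the $k$-memory policies are the deterministic policies whose action at time $t$ depends only on $q_t$ and $\min(t,k+1)$. They form a finite set $\Pi$ that is independent of $m$.

For $K>0$ and $m>o$ to be chosen, let $r'$ equal $r-K\gamma^{-m}$ at level $m$, and $r$ at every other level. Level $m$ can be occupied only at time $m$, and it is occupied then exactly when no coin has caused a jump. So for $\sigma\in\Pi$,
$$J'(\sigma)=J(\sigma)-K\,u_m(\sigma),\qquad u_m(\sigma)=\mathbb E_\sigma\big[2^{-(N_m-N_o)}\big].$$
As $m\to\infty$, $u_m(\sigma)$ decreases to a limit $u(\sigma)$. By bounded convergence, this limit is zero if and only if $\sigma$ is fair.

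Put $L=R/(1-\gamma)$, so that $|J|\le L$, and put $\tau=-L-\epsilon/2$. Since $\Pi$ is finite, we can first choose $K$ with $L-Ku(\sigma)<\tau$ for all unfair $\sigma\in\Pi$. We can then choose $m$ with $Ku_m(\sigma)\le\epsilon/2$ for all fair $\sigma\in\Pi$. With these choices, each $\sigma\in\Pi$ satisfies
$$J'(\sigma)<\tau\ \text{ if it is unfair},\qquad J'(\sigma)\ge J(\sigma)-\epsilon/2\ge\tau\ \text{ if it is fair}.$$

If $M$ has no fair policy, then $J'(\sigma_*)<\tau$ and $V=-\infty$, as required. Otherwise Corollary 3.4(a) gives a fair $\sigma\in\Pi$ with $J(\sigma)\ge V-\epsilon/2$. Then $J'(\sigma_*)\ge J'(\sigma)\ge\tau$, so $\sigma_*$ is fair, and
$$J(\sigma_*)\ge J'(\sigma_*)\ge J'(\sigma)\ge V-\epsilon.\qquad\square$$
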